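# Bisimulation Metric Computation with Transition Noise in Place of the Horizon

Claude

*Autonomous unpublished manuscript*

## 1 Split computation

Let $\mathcal M=\{S,A,P,R,\gamma\}$ be an MDP with $n$ states, rewards in $[0,1]$, discount $0<\gamma<1$ and horizon $H=1/(1-\gamma)$. Its bisimulation metric $d^*$ is the fixed point of

$$F(d)(s,t)=\max_{a\in A}\big(|R_{sa}-R_{ta}|+\gamma\,\mathcal T(d,P_{sa},P_{ta})\big),\qquad \mathcal T(d,\mu,\nu)=\min_{\pi\in\Lambda(\mu,\nu)}\sum_{s',t'}\pi(s',t')\,d(s',t').$$

Here $\Lambda(\mu,\nu)$ is the set of nonnegative matrices with marginals $\mu$ and $\nu$. We allow any real function $d$ and any two nonnegative measures of equal mass. The functional $F$ is a monotone $\gamma$-contraction in the supremum norm, and $d^*$ is a pseudometric with values in $[0,H]$ [Ferns et al., 2004].

A *sweep* solves one transportation problem for each triple $(s,t,a)$, on the supports of $P_{sa}$ and $P_{ta}$. Iterating $F$ reaches accuracy $\varepsilon$ in $O(H\log(H/\varepsilon))$ sweeps. To reduce this work, Comanici et al. [2012] update only selected pairs of states, and Ruan et al. [2014, 2015] update selected pairs of blocks of an evolving partition. Both methods converge under fair schedules.

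No schedule removes the factor $H$ in the worst case. Take absorbing states $1,\dots,n$ with rewards $i/n$. Starting from zero, a pair that has been updated $k$ times has error $\gamma^kH|i-j|/n$. Accuracy $H/4$ therefore needs $\Omega(n^2H)$ updates. Partitions do not help, because all rewards differ.

We show that, up to logarithmic factors, the horizon can be replaced by the number of *random events* that occur within it.

**Definition 1.** Let $\sigma(s,a)$ be a most likely successor of $s$ under $a$, and let $p_{sa}=1-P_{sa}^{\sigma(s,a)}$. Let $W$ be the solution of

$$W(s)=\max_{a\in A}\Big(p_{sa}+\gamma\sum_{s'}P_{sa}^{s'}W(s')\Big).$$

The *noise* of $\mathcal M$ is $\kappa=\max_s W(s)$.

Thus $\kappa$ is the largest expected discounted number of steps at which a policy sees something other than the most likely outcome. It is $0$ for deterministic MDPs, at most $pH$ when every $p_{sa}\le p$, and never more than $H$.

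Throughout, $\gamma$, the accuracy $\varepsilon\in(0,1)$ and the rewards are ratios of $B$-bit integers, and each $P_{sa}$ has a common denominator of $B$ bits. The notation $\tilde O$ hides factors polynomial in $B$ and $\log(n|A|)$, which include $\log H$ and $\log(1/\varepsilon)$. Our algorithms are randomized and always correct, and their running times are expectations. We prove the following.

- For every finite MDP, all of $d^*$ can be computed to additive error $\varepsilon$ with $O((1+\kappa)\log(2H/\varepsilon))$ sweeps and $\tilde O((1+\kappa)n^2|A|)$ further time (theorem 17). The noise may be measured after passing to the bisimulation quotient (corollary 19).
- For deterministic MDPs, all of $d^*$ can be computed to *relative* error $\varepsilon$ in time $\tilde O(n^2|A|)$, for every discount (theorem 20). For a fixed number of actions, this matches the size of the output table up to the hidden factors.
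- Optimal values can be computed to additive error $\varepsilon$ in time $\tilde O((1+\kappa)m)$, where $m$ counts the nonzero transition probabilities (theorem 21). In particular, discounted deterministic MDPs can be solved to high accuracy in near-linear time.

When $\kappa$ is of order $H$, these bounds do not improve on plain iteration.

For a deterministic MDP, $d^*$ is the value of a discounted path problem on $N=n^2$ vertices and $M=n^2|A|$ edges. Castro [2020] gives a convergent sampling method for this case. The best earlier bounds we know for such path problems are as follows.

| Method | Path problem | Bisimulation metric |
|---|---|---|
| Value iteration | $\tilde O(MH)$ | $\tilde O(n^2\lvert A\rvert H)$ |
| Madani et al. [2010], exact | $O(MN)$ | $O(n^4\lvert A\rvert)$ |
| Jiang et al. [2025], interior point | $\tilde O(M+N^{3/2})$ | $\tilde O(n^2\lvert A\rvert+n^3)$ |
| Theorems 15 and 20 | $\tilde O(M)$ | $\tilde O(n^2\lvert A\rvert)$ |

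For Markov chains, Chen et al. [2012] compute the metric in polynomial time by the ellipsoid method, and Calo et al. [2024] give a Sinkhorn method whose bound is polynomial in $H$ and $1/\varepsilon$.

Our outer iteration is a splitting method in the sense of Puterman [1994, section 6.3]. Its closest predecessor is the algorithm of Ibsen-Jensen and Miltersen [2012] for simple stochastic games, which solves a deterministic game between consecutive coin tosses. That game has only terminal payoffs, while our inner problem has running rewards and discounting. Solving it is the subject of section 2.

We begin by separating the mass that every transportation plan must send to the same place.

**Definition 2.** For a triple $(s,t,a)$, let

$$q=\max(0,\,1-p_{sa}-p_{ta}),\qquad \mu=P_{sa}-q\,\mathbf 1_{\sigma(s,a)},\qquad \nu=P_{ta}-q\,\mathbf 1_{\sigma(t,a)}.$$

The measures $\mu$ and $\nu$ are nonnegative and have mass $1-q$. For $d,x:S\times S\to\mathbb R$, let

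$$F_d(x)(s,t)=\max_{a\in A}\Big(|R_{sa}-R_{ta}|+\gamma\,\mathcal T(d,\mu,\nu)+\gamma q\;x\big(\sigma(s,a),\sigma(t,a)\big)\Big).$$

For fixed $d$, this is a monotone contraction in $x$. We write $G(d)$ for its fixed point.

We will often use *comparison*. If $\Phi$ is a monotone contraction with fixed point $x^*$, then $x\le\Phi(x)$ implies $x\le x^*$, and $x\ge\Phi(x)$ implies $x\ge x^*$. Both statements follow by iterating $\Phi$.

**Lemma 3 (Splitting).** $F_d(d)=F(d)$ for every $d$.

*Proof.* By the union bound, every $\pi\in\Lambda(P_{sa},P_{ta})$ puts mass at least $q$ on $(\sigma(s,a),\sigma(t,a))$. Subtracting $q$ from this entry is a bijection onto $\Lambda(\mu,\nu)$. Hence

$$\mathcal T(d,P_{sa},P_{ta})=q\,d\big(\sigma(s,a),\sigma(t,a)\big)+\mathcal T(d,\mu,\nu).\qquad∎$$

**Lemma 4 (Contraction).** Let $U(s,t)=W(s)+W(t)$ and $\theta\ge0$. Then

$$d^*-\theta(U+1)\le d\le d^*\quad\Longrightarrow\quad d^*-\theta U\le G(d)\le d^*.$$

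*Proof.* By lemma 3, $F_d(d^*)\le F_{d^*}(d^*)=d^*$, so comparison gives the upper bound.

For the lower bound, fix $(s,t,a)$, and write $\mu W$ for $\sum_{s'}\mu(s')W(s')$. Every plan in $\Lambda(\mu,\nu)$ integrates $U+1$ to the same number, namely $\mu W+\nu W+1-q$. Therefore

$$\mathcal T(d,\mu,\nu)\ge\mathcal T(d^*,\mu,\nu)-\theta(\mu W+\nu W+1-q).$$

Since $1-q\le p_{sa}+p_{ta}$, we also have

$$\begin{aligned}
\gamma q\,U\big(\sigma(s,a),\sigma(t,a)\big)+\gamma(\mu W+\nu W+1-q)
&=\gamma P_{sa}W+\gamma P_{ta}W+\gamma(1-q)\\
&\le(p_{sa}+\gamma P_{sa}W)+(p_{ta}+\gamma P_{ta}W)\\
&\le U(s,t)&&\text{by definition 1.}
\end{aligned}$$

Combining these inequalities and maximizing over $a$ gives $F_d(d^*-\theta U)\ge d^*-\theta U$. Comparison finishes the proof. ∎

Since $U\le\frac{2\kappa}{2\kappa+1}(U+1)$, the rate of convergence of $G$ depends only on the noise. It remains to evaluate $G$ without paying for the horizon.

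## 2 Deterministic systems and partitions

In this section we solve equations of the form $x=F_d(x)$ in near-linear time. We maintain an upper estimate and reduce its error bound by a constant factor in each phase. Within a phase, a random partition of the vertices determines the order of asynchronous updates.

**Definition 5.** A *deterministic system* with integer parameter $L\ge1$ is a directed multigraph $(V,E)$, with $N$ vertices and $M$ edges, in which every vertex has an outgoing edge. Each edge has a rational reward $r_e\in[0,L]$ and a rational discount $g_e\in[0,1-1/L]$. The *solution* $x^*$ is the fixed point of

$$\Phi(x)(u)=\max_{e=(u,v)}\big(r_e+g_e\,x(v)\big).$$

We call $x$ a *supersolution* if $x\ge\Phi(x)$.

The constant $L^2$ is a supersolution, so $0\le x^*\le L^2$. We use two published results.

**Theorem 6.**

(a) [Bernstein et al., 2022, lemma 1.2] There are a constant $C$ and a randomized algorithm with the following property. Given nonnegative integer edge lengths $c_e$ and a positive integer $D$, it returns a set $E^{\rm rem}\subseteq E$ in time $O(M\log^2N+N\log^3N)$ such that

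- any two vertices in one strongly connected component of $(V,E\setminus E^{\rm rem})$ are at distance at most $D$ in $(V,E)$, in both directions;
- $\Pr[e\in E^{\rm rem}]\le C\,(c_e\log^2N/D+N^{-10})$ for every edge $e$.

(b) [Bringmann et al., 2023, theorem 1] Given integer edge weights that are at least $-Q$, where $Q\ge1$, and a source vertex, a Las Vegas algorithm returns either a shortest path tree or a negative cycle. Its expected time is $O((M+N\log\log N)\log^2N\log(NQ))$.

We always apply (b) with a new source joined to all vertices by edges of weight zero. Both results extend to multigraphs. We keep a lightest edge from each parallel class, and in (a) we remove the whole class when that edge is removed. Loops are never removed in (a) and are inspected directly in (b). By adding isolated vertices with loops, we may assume $N\ge2$ and $CN^{-9}\le1/4$.

The scaling framework below follows Goldberg [1995] and Bernstein et al. [2022]. The latter also alternate Dijkstra's algorithm with passes over the removed edges. A shortest path algorithm may stop at the first negative cycle it finds, and that is enough for the minimum mean cycle problem [Bringmann et al., 2023]. Our phases can contain many negative cycles, and must break all of them at vertices whose error is already small. Lemmas 10, 12 and 13 provide this step.

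**Definition 7.** Given weights $w$ on a set $E'\subseteq E$, a function $h:V\to\mathbb R$ is *$w$-consistent on $E'$* if

$$h(u)\le\max\big(0,\;w_e+h(v)\big)\qquad\text{for all }e=(u,v)\in E'.$$

Consistency is preserved when the weights increase, and when a nonnegative constant is subtracted from $h$. The next lemma is the variant of Dijkstra's algorithm used for routing under battery constraints [Eisner et al., 2011; Dorfman et al., 2023].

**Lemma 8 (Closure).** Let $w$ be integer weights with no negative cycle in $E'$, and let $b:V\to\mathbb Z_{\ge0}$. Among the functions $h\le b$ that are $w$-consistent on $E'$, there is a greatest one, the *closure* of $b$. Its values are nonnegative integers. After one use of theorem 6(b), which does not depend on $b$, it can be computed in $O(M\log M)$ operations.

*Proof.* Theorem 6(b) gives a potential $\psi$ with $\psi(v)\le\psi(u)+w_e$ for all $e=(u,v)\in E'$. Start with $h=b$. Repeatedly choose an unscanned vertex $v$ with the least key $h(v)+\psi(v)$, and scan it by setting

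$$h(u)\leftarrow\min\big(h(u),\ \max(0,w_e+h(v))\big)\qquad\text{for all }e=(u,v)\in E'.$$

The key offered to $u$ is at least $w_e+h(v)+\psi(u)\ge h(v)+\psi(v)$. Hence vertices are scanned in nondecreasing order of keys, and a vertex is never lowered once it has been chosen. The final $h$ is therefore consistent. It is also nonnegative and integral.

If $h'\le b$ is consistent, then every assignment preserves the inequality $h'\le h$. So $h$ is the greatest such function. A binary heap gives the running time. ∎

**Definition 9.** A *phase* starts from a supersolution $x$ and a number $\delta>0$ such that $x-x^*\le8L\delta$. For each edge $e=(u,v)$, define

$$c_e=\frac{x(u)-r_e-g_ex(v)}{\delta}\ge0,\qquad \bar c_e=\lfloor c_e\rfloor,\qquad \lambda_e=1-g_e,\qquad \ell_e=\lceil L\lambda_e\rceil,$$

and the two integer weights

$$w_e=\bar c_e-\ell_e,\qquad w'_e=\bar c_e-2\ell_e.$$

For the analysis only, define

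$$y=(x-x^*)/\delta,\qquad z=\max(0,\;y-5L).$$

Note that $0\le z\le3L$ and $1\le L\lambda_e\le\ell_e\le\min(L,2L\lambda_e)$. The function $z$ is the part of the error above a fixed level. Above that level, discounting is at least as strong as subtracting a fixed amount on each edge.

**Lemma 10.** The function $z$ is $w'$-consistent on $E$, and hence also $w$-consistent. Every cycle of negative $w'$-weight contains a vertex at which $z=0$.

*Proof.* Let $e=(u,v)$. From $x^*(u)\ge r_e+g_ex^*(v)$ we get $y(u)\le c_e+g_ey(v)$. Then

$$\begin{aligned}
y(u)-5L&\le c_e-5L\lambda_e+g_e\,(y(v)-5L)\\
&\le\bar c_e-4L\lambda_e+z(v)&&\text{since }c_e\le\bar c_e+1\le\bar c_e+L\lambda_e\\
&\le w'_e+z(v)&&\text{since }\ell_e\le2L\lambda_e.
\end{aligned}$$

This proves consistency. If $z$ is positive everywhere on a cycle, then $z(u)\le w'_e+z(v)$ on each of its edges. Summing shows that the cycle has nonnegative $w'$-weight. ∎

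We now look for vertices with $z\le L$ that meet every cycle of negative $w$-weight.

**Definition 11.** Let $J=\lceil12C\log^2N\rceil$. A *trial* consists of the following steps.

(1) Apply theorem 6(a) with lengths $\bar c$ and $D=L$. Partition $V$ into *blocks*, the strongly connected components of $(V,E\setminus E^{\rm rem})$.

(2) Using theorem 6(b), mark each block that contains a cycle of negative $w'$-weight with no edge in $E^{\rm rem}$. Let $Y$ be the union of the marked blocks, and let
$$E'=\{e=(u,v)\in E\setminus E^{\rm rem}\ :\ u\notin Y\}.$$

(3) Let $b_0=L$ on $Y$ and $b_0=3L$ elsewhere. For $j=1,\dots,J$, let $h_j$ be the closure of $b_{j-1}$ for the weights $w'$ on $E'$, and let
$$b_j(u)=\min\Big(h_j(u),\ \min_{e=(u,v)\in E}\max\big(0,\,w'_e+h_j(v)\big)\Big).$$

(4) Return $X=\{u: b_J(u)\le L\}$.

A cycle in $E'$ lies inside one unmarked block, so its $w'$-weight is nonnegative and lemma 8 applies. By construction, $b_0\ge h_1\ge b_1\ge\dots\ge h_J\ge b_J$.

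**Lemma 12 (Soundness).** In every trial, $z\le L$ on $X$.

*Proof.* By lemma 10, each marked block contains a vertex at which $z=0$. Every other vertex of the block reaches it by a path of $\bar c$-length at most $L$. Lemma 10 also gives $z(u)\le\bar c_e+z(v)$ on every edge $e=(u,v)$. Hence $z\le L$ on $Y$, and so $z\le b_0$.

Suppose $z\le b_{j-1}$. Then $z\le h_j$, because the closure is the greatest consistent function below $b_{j-1}$. Consistency of $z$ on all of $E$ then gives $z\le b_j$. By induction, $z\le b_J$. ∎

Call a vertex $u$ *critical* if it lies on a simple cycle of negative $w$-weight whose partial sums, starting from $u$, are all at most $0$. Every simple cycle of negative $w$-weight has a critical vertex. To find one, form the partial sums from an arbitrary vertex, and restart at a position where they are largest.

**Lemma 13 (Completeness).** For each critical vertex $u$, a trial has $u\in X$ with probability at least $1/2$.

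*Proof.* Fix a cycle witnessing that $u$ is critical. Walk around it repeatedly from $u$, and stop as soon as the total $\ell$-weight reaches $2L$. Call this walk $\omega$. It does not depend on the trial.

Since $1\le\ell_e\le L$, we have $2L\le\ell(\omega)\le3L$. Every prefix of $\omega$ has $w$-weight at most $0$, and hence $w'$-weight at most $0$. Moreover,

$$\bar c(\omega)=w(\omega)+\ell(\omega)\le3L,\qquad w'(\omega)=w(\omega)-\ell(\omega)\le-2L.$$

Let $n_e$ be the number of times that $\omega$ uses $e$. The walk has at most $N$ distinct edges, so theorem 6(a) gives

$$\mathbb E\sum_{e\in E^{\rm rem}}\min(n_e,J)\ \le\ \frac{C\,\bar c(\omega)\log^2N}{L}+CJN^{-9}\ \le\ \frac J4+\frac J4.$$

By Markov's inequality, this sum is less than $J$ with probability at least $1/2$. In that event, fewer than $J$ steps of $\omega$ use an edge of $E^{\rm rem}$. We show that then $u\in X$.

Cut $\omega$ at its first vertex in $Y$, or keep all of it if there is no such vertex. Write the resulting walk as $u=v_0,e_1,v_1,\dots,e_k,v_k$, and let $\Sigma_i=w'_{e_1}+\dots+w'_{e_i}$. Each $e_i$ belongs to $E'$ or to $E^{\rm rem}$. We have $\Sigma_k+b_0(v_k)\le L$ in both cases:

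- If $v_k\in Y$, then $\Sigma_k\le0$ and $b_0(v_k)=L$.
- Otherwise $\Sigma_k=w'(\omega)\le-2L$ and $b_0(v_k)=3L$.

Define $t_k=b_0(v_k)$ and $t_{i-1}=\max(0,w'_{e_i}+t_i)$. Unfolding the recursion gives

$$t_0=\max\big(\Sigma_0,\dots,\Sigma_{k-1},\ \Sigma_k+b_0(v_k)\big)\le L.$$

Let $j(i)$ be one plus the number of indices $i'>i$ with $e_{i'}\in E^{\rm rem}$, so that $j(i)\le J$. We prove $h_{j(i)}(v_i)\le t_i$ by backward induction on $i$.

Base case ($i=k$): $h_1(v_k)\le b_0(v_k)=t_k$.

Inductive case: Suppose the claim holds for $i$, and put $j=j(i)$.

- If $e_i\in E'$, then $j(i-1)=j$, and consistency of $h_j$ gives $h_j(v_{i-1})\le\max(0,w'_{e_i}+t_i)=t_{i-1}$.
- If $e_i\in E^{\rm rem}$, then $j(i-1)=j+1$, and $h_{j+1}(v_{i-1})\le b_j(v_{i-1})\le\max(0,w'_{e_i}+t_i)=t_{i-1}$.

Therefore $b_J(u)\le h_{j(0)}(u)\le t_0\le L$. ∎

**Lemma 14 (Progress).** Given $x$ and $\delta$ as in definition 9, we can compute $\varphi:V\to\{0,\dots,L\}$ such that $x'=x-\delta\varphi$ is a supersolution and

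$$x'-x^*\le7L\delta.$$

The expected number of operations is $O(M\log^4M\,\log(ML))$.

*Proof.* Run independent trials, and let $Z$ be the union of the sets they return. Let $E_Z$ be the set of edges whose tail is outside $Z$. After each trial, use theorem 6(b) to test whether $E_Z$ has a cycle of negative $w$-weight, and stop when it has none.

This happens at the latest when $Z$ contains all critical vertices. By lemma 13, more than $i$ trials are needed with probability at most $N2^{-i}$. So the expected number of trials is $O(\log N)$. The blocks of a trial are disjoint, so each trial, with its test, costs $O(M\log^3M\log(ML))$ operations in expectation, whatever happened before it.

Let $b=0$ on $Z$ and $b=L$ elsewhere. Let $\varphi$ be the closure of $b$ for the weights $w$ on $E_Z$. Since $\varphi$ vanishes on $Z$, it is $w$-consistent on all of $E$. For $e=(u,v)$, the bound $\varphi(v)\le L$ gives

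$$w_e+\varphi(v)\le c_e-L\lambda_e+\varphi(v)\le c_e+g_e\varphi(v).$$

The right side is nonnegative, so $\varphi(u)\le c_e+g_e\varphi(v)$. By the definition of $c_e$, this says that $x'(u)\ge r_e+g_ex'(v)$. Thus $x'$ is a supersolution.

By lemma 10, the function $z-2L$ is $w$-consistent. It lies below $b$, because $z\le3L$ everywhere and $z\le L$ on $Z$ by lemma 12. Hence $z-2L\le\varphi$, and

$$(x'-x^*)/\delta=y-\varphi\le z+5L-\varphi\le7L.\qquad∎$$

**Theorem 15.** Given a deterministic system and $\eta\in(0,1)$, a Las Vegas algorithm computes $x$ with $x^*\le x\le x^*+\eta$ in an expected number of operations

$$O\big(M\,\log^4M\,\log(ML)\,\log(2L/\eta)\big).$$

The entries of $x$ are dyadic rationals with $O(\log(2L/\eta))$ bits. If the numbers in the input have $B'$ bits, all operations are on numbers with $O(B'+\log(2ML/\eta))$ bits.

*Proof.* Start with $x=L^2$ and $\delta=L/8$. Apply lemma 14, multiply $\delta$ by $7/8$, and repeat. After $j$ phases, $x$ is a supersolution with $x-x^*\le L^2(7/8)^j$. So $O(\log(2L/\eta))$ phases suffice.

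After $j$ phases, the entries of $x$ are multiples of $8^{-j}$ in $[0,L^2]$. Also $0\le\bar c_e\le L^2/\delta$. These facts give the bounds on bit lengths. ∎

## 3 Metric computation

We now combine the two constructions. For $0\le d\le H$, the equation $x=F_d(x)$ is a deterministic system on $V=S\times S$ with $L=\lceil H\rceil$. Each triple $(s,t,a)$ gives an edge from $(s,t)$ to $(\sigma(s,a),\sigma(t,a))$, with

$$r_e=|R_{sa}-R_{ta}|+\gamma\,\mathcal T(d,\mu,\nu)\le1+\gamma H=H,\qquad g_e=\gamma q.$$

One sweep computes all these rewards. By lemma 3, the same sweep also yields $F(d)$.

**Definition 16.** Let $L=\lceil H\rceil$, $\eta=\varepsilon/(36L^3)$ and $d_0=0$. For $k=0,1,2,\dots$, do the following.

(1) Use one sweep to build the system $F_{d_k}$.

(2) If $\|F(d_k)-d_k\|_\infty\le\varepsilon/H$, return $d_k$.

(3) Use theorem 15 to compute $x$ with $G(d_k)\le x\le G(d_k)+\eta$, and set $d_{k+1}=\max(0,x-\eta)$.

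The algorithm does not need to know $\kappa$.

**Theorem 17.** For every finite MDP, all iterates in definition 16 satisfy $0\le d_k\le d^*$, and the output $d$ satisfies $d^*-\varepsilon\le d\le d^*$. The number of sweeps is at most

$$1+\Big\lceil(2\kappa+1)\ln\frac{12H^3}{\varepsilon}\Big\rceil,$$

and the remaining work takes expected time $\tilde O((1+\kappa)n^2|A|)$. If the supports of the $P_{sa}$ have bounded size, this also bounds the total expected time.

*Proof.* Let $\beta=2\kappa/(2\kappa+1)$, so that $U\le\beta(U+1)$. Define $\theta_0=H$ and $\theta_{k+1}=\beta\theta_k+\eta$. The iterates are nonnegative by construction. We prove by induction on $k$ that

$$d^*-\theta_k(U+1)\le d_k\le d^*.$$

Base case: This follows from $0\le d^*\le H$.

Inductive case: By lemma 4, $x-\eta\le G(d_k)\le d^*$, so $d_{k+1}\le d^*$. The same lemma gives

$$d_{k+1}\ge G(d_k)-\eta\ge d^*-\theta_kU-\eta\ge d^*-\theta_{k+1}(U+1).$$

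Now $\theta_k\le\beta^kH+(2\kappa+1)\eta$ and $U+1\le2\kappa+1\le3H$. Therefore

$$\|d^*-d_k\|_\infty\le3H^2\beta^k+9H^2\eta\le3H^2e^{-k/(2\kappa+1)}+\frac{\varepsilon}{4H}.$$

For $k\ge(2\kappa+1)\ln(12H^3/\varepsilon)$, this is at most $\varepsilon/(2H)$. Then $\|F(d_k)-d_k\|_\infty\le2\|d^*-d_k\|_\infty\le\varepsilon/H$, and the algorithm stops. Whenever it stops, contraction of $F$ gives

$$\|d^*-d_k\|_\infty\le H\,\|F(d_k)-d_k\|_\infty\le\varepsilon.$$

By theorem 15, the entries of each $d_k$ have a common denominator of $O(B)$ bits, independently of $k$. A transportation problem with integer marginals has an integer optimal plan, so each $r_e$ also has $O(B)$ bits. Step (3) therefore takes expected time $\tilde O(n^2|A|)$. With bounded supports, a sweep consists of $n^2|A|$ linear programs of bounded size. ∎

**Remark 18.** The output need not satisfy the triangle inequality, but this is easily repaired. Put $d'(s,s)=0$, and put $d'(s,t)=\max(d(s,t),d(t,s))+2\varepsilon$ for $s\ne t$. Off the diagonal, $d^*+\varepsilon\le d'\le d^*+2\varepsilon$. For distinct $s,t,u$,

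$$d'(s,t)\le d^*(s,u)+d^*(u,t)+2\varepsilon\le d'(s,u)+d'(u,t).$$

So $d'$ is a metric that bounds $d^*$ from above, with error at most $2\varepsilon$.

Partitions of the state space can reduce the noise as well as the number of pairs. Call a partition $\Pi$ of $S$ *stable* if states in the same block have, under each action, equal rewards and equal probabilities of entering each block. The coarsest stable partition is bisimilarity, which can be found in time $\tilde O(m)$ [Groote et al., 2018].

**Corollary 19.** Suppose we are given a stable partition $\Pi$, and let $\kappa_\Pi$ be the noise of the quotient MDP. Then $\kappa_\Pi\le\kappa$. The metric $d^*$ can be computed to additive error $\varepsilon$, as a table on $\Pi\times\Pi$, with $O((1+\kappa_\Pi)\log(2H/\varepsilon))$ sweeps of the quotient and further expected time

$$\tilde O\big(m+(1+\kappa_\Pi)\,|\Pi|^2|A|\big).$$

*Proof.* For a cost that depends only on blocks, transportation between states and transportation between blocks have the same value [Ruan et al., 2014, lemma 19]. Indeed, a plan on states sums to a plan on blocks, and a plan on blocks can be spread proportionally within each block of positive mass. Hence the lift of the quotient's metric is a fixed point of $F$, and equals $d^*$. We apply theorem 17 to the quotient.

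A most likely block is at least as likely as a most likely state. So the lift $\hat W$ of the quotient's noise function satisfies $\hat W(s)\le\max_a(p_{sa}+\gamma P_{sa}\hat W)$. By comparison, $\hat W\le W$. ∎

In particular, random choices among bisimilar states add nothing to the bound on the number of sweeps.

Positive distances can be exponentially small in $n$, so a bound on relative error does not follow directly from theorem 17. For deterministic MDPs we obtain one by rescaling, which is possible because theorem 15 allows a different discount on each edge.

**Theorem 20.** For a deterministic MDP, expected time $\tilde O(n^2|A|)$ suffices to identify all pairs at distance zero and to compute every other distance to relative error $\varepsilon$. Each such distance is returned as a rational number times a power of a common rational base.

*Proof.* Here $d^*$ solves the system on $V=S\times S$ with $r_e=|R_{sa}-R_{ta}|$ and $g_e=\gamma$. Let $N=n^2$. Every positive reward is at least $r_0=2^{-2B}$.

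By breadth-first search, compute the least number $\tau(u)$ of edges on a path from $u$ to the tail of an edge with positive reward. Then $d^*(u)=0$ exactly when $\tau(u)=\infty$. For all other vertices, $\tau(u)<N$ and $d^*(u)\ge r_0\gamma^{\tau(u)}$.

Delete the vertices with $\tau=\infty$. Replace each edge from a remaining vertex to a deleted one by a loop with the same reward and discount $0$. Put

$$\alpha=\min\big(1,\ \gamma(1+1/N)\big),\qquad x^*(u)=d^*(u)/\alpha^{\tau(u)}.$$

An edge with positive reward has $\tau=0$ at its tail. So $x^*$ solves the system with the same rewards and, on each surviving original edge $e=(u,v)$, the discount

$$g_e=\frac\gamma\alpha\;\alpha^{\,\tau(v)-\tau(u)+1}.$$

The exponent lies in $\{0,\dots,N\}$, and $\gamma/\alpha=\max(\gamma,N/(N+1))$. Hence $g_e\le1-1/L$ for $L=\max(\lceil H\rceil,N+1)$. Since rewards are at most $1$, we get

$$r_0/3\ \le\ r_0\,(1+1/N)^{-N}\ \le\ x^*\ \le\ L.$$

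Let $\eta=\varepsilon r_0/3$ and $\xi=\eta/L^2$. Tabulate the $N+1$ possible discounts by successive multiplications, rounding down each time to a multiple of $\xi/(N+1)$. This gives nonnegative discounts $g'_e\in[g_e-\xi,g_e]$ with $O(B+\log N)$ bits. The rounded operator $\Phi'$ satisfies $\Phi'(x^*)\le x^*$ and

$$\Phi'(x^*-\eta)\ge x^*-\xi L-(1-1/L)\eta=x^*-\eta.$$

By comparison, its solution lies between $x^*-\eta$ and $x^*$. Theorem 15, applied to the rounded system, therefore returns $x$ with $|x-x^*|\le\eta\le\varepsilon x^*$. We output $x(u)\,\alpha^{\tau(u)}$ in the form $(x(u),\tau(u))$. ∎

The same splitting applies to the Bellman equation. There it is enough that one optimal policy has little noise.

**Theorem 21.** Let $a^*:S\to A$ be any optimal policy of $\mathcal M$. Let $W^*$ solve

$$W^*(s)=p_{s\,a^*(s)}+\gamma P_{s\,a^*(s)}W^*,$$

and let $\kappa^*=\max_sW^*(s)\le\kappa$. Without knowing $a^*$ or $\kappa^*$, we can compute the optimal value function $v^*$ to additive error $\varepsilon$ in expected time $\tilde O((1+\kappa^*)m)$.

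*Proof.* For $0\le v\le v^*$, consider the deterministic system on $S$ given by

$$\Phi_v(x)(s)=\max_{a\in A}\Big(R_{sa}+\gamma\sum_{s'\ne\sigma(s,a)}P_{sa}^{s'}v(s')+\gamma(1-p_{sa})\,x(\sigma(s,a))\Big).$$

It has $n|A|\le m$ edges and parameter $\lceil H\rceil$, and it can be built in time $\tilde O(m)$. The function $\Phi_v(v)$ is the Bellman update of $v$, and $\Phi_v(v^*)\le v^*$.

Suppose $v\ge v^*-\theta(W^*+1)$ with $\theta\ge0$. Choosing the action $a=a^*(s)$ gives

$$\Phi_v(v^*-\theta W^*)(s)\ge v^*(s)-\theta\,(\gamma P_{sa}W^*+\gamma p_{sa})\ge v^*(s)-\theta W^*(s).$$

By comparison, the solution of $\Phi_v$ lies between $v^*-\theta W^*$ and $v^*$. This is lemma 4 with $W^*$ in place of $U$. Definition 16 and the proof of theorem 17 now apply, with the Bellman operator in place of $F$ and $\kappa^*$ in place of $2\kappa$. ∎
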